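\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref,amsthm,amssymb,amsmath}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}

\allowdisplaybreaks
\begin{document}

\title{Sharp error bounds for univariate interpolation by exponential
functions and Gaussian RBFs on arbitrary nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that interpolation by Gaussian radial basis functions or by exponentials
at any $n$ nodes of a segment equals polynomial interpolation with an explicit
weight and a multiplier $1+O(1/n)$.
Consequently, the worst-case error for functions analytic in any given
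neighborhood of the segment agrees with that of polynomial interpolation up to
constant factors, uniformly in the nodes.
This replaces Yarotsky's bound, which gives convergence only for large domains
of analyticity, by exact rates and exact convergence criteria.
As an application, we construct a rational function, analytic on the segment,
and an initial design for which optimization by expected improvement misses the
global minimum.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the error of interpolation on a segment $[a,b]$ by Gaussian
radial basis functions (RBF) or by exponentials, with no assumption on the
position of the nodes $x_1,\ldots,x_n$.

For polynomials the subject is classical. Hermite's contour integral expresses
the error through the node polynomial $\omega_n(z)=\prod_{k=1}^n(z-x_k)$, and so
gives the rate of convergence or divergence for every distribution of nodes.
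By the theorem of Kalm\'ar and Walsh \cite{kalmar,walsh}, the interpolants
converge for all functions analytic on $[a,b]$ exactly when the nodes follow the
arcsine law. The domain of analyticity needed for convergence with all choices of
nodes is a union of two discs, see Krylov \cite[Ch.~12]{krylov}.

Less is known for Gaussians. Most estimates, from Madych and Nelson \cite{mn} to
the nearly optimal ones of Karvonen and Suzuki \cite{ks}, apply to the native
space, which consists of entire functions. The polynomial theory applies directly
in the flat limit \cite{df} and, after the change of variable of Platte and
Driscoll \cite{pd}, to equally spaced centers. Platte \cite{platte} gave a contour
integral for the RBF remainder and used potential theory to study the Runge
phenomenon and the influence of the centers. We do not know of estimates for the
kernel of such an integral that hold for Gaussians with arbitrary nodes.
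Bos and De Marchi \cite{bdm} introduced the Harish-Chandra-Itzykson-Zuber (HCIZ)
formula to the subject, in a study of the nodes maximizing the interpolation
determinant.

The closest earlier result is due to Yarotsky \cite[Theorem 2]{yar}. Using the
HCIZ formula, he proved that if $f$ is analytic in a domain whose boundary is at
distance greater than $\rho$ from $[a,b]$, then for all nodes
\begin{equation}\label{eq:old}
\sup_{x\in[a,b]}|f(x)-I_nf(x)|\le c\Big(\frac{b-a}{\rho}\Big)^n .
\end{equation}
Here $I_n$ is interpolation by Gaussians of fixed width or by exponentials with
bounded frequencies. To our knowledge this is still the best bound for arbitrary
nodes outside the native space; the recent account \cite{ko} names \cite{yar} as
one of the few convergence results not based on the fill distance.
The bound does not distinguish good nodes from bad ones, and it gives convergence
only if $\rho>b-a$. For Runge's function $1/(1+25x^2)$ and Chebyshev nodes in
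$[-1,1]$ it grows faster than $10^n$. We will see that the error is in fact
$O(0.82^n)$.

In Section \ref{sec:2} we prove an exact identity between $I_n$ and polynomial
interpolation. It involves a multiplier, which we show to be $1+O(1/n)$ on bounded
subsets of $\C$, uniformly in the nodes. The main step is to express the Newton
coefficients of the multiplier as averages of minors of a random matrix.

In Section \ref{sec:3} we replace \eqref{eq:old} by a two-sided estimate, valid
for all nodes and arbitrarily narrow domains. The three classical results
recalled above then follow for Gaussians and exponentials. The exponential rates
persist when the frequencies, or the squared shape parameter, grow like $o(n)$,
and this range cannot be enlarged to $O(n)$.

Section \ref{sec:4} treats optimization by expected improvement with Gaussian
covariance. It is known to fail for some $C^\infty$ functions \cite{yarei} and to
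converge for analytic ones if $\rho>b-a$ \cite[Theorem 3]{yar}. We reduce the
domain required for convergence. We then show that, for general initial designs,
some condition on the domain is necessary: the algorithm can fail for a rational
function with $\rho>(b-a)/5$.

\section{Contour integral error formulas}\label{sec:2}

Put $L=b-a$, and let $x_1,\ldots,x_n\in[a,b]$ be distinct. As in \cite{yar}, we
consider three interpolation operators $I=I_n$ at these nodes:
\begin{itemize}
\item $I^{\rm g}$, with basis $e^{-\varepsilon^2(x-x_k)^2/2}$, where
$\varepsilon>0$ is the shape parameter;
\item $I^{\rm e}$, with basis $e^{t_kx}$, where $t_1,\ldots,t_n\in\R$ are distinct;
\item $I^{\rm p}$, with basis $x^{k-1}$.
\end{itemize}
Let $\bar x$ and $\bar t$ be the arithmetic means of the nodes and of the
frequencies. We define a weight $v$, centered frequencies $\tau_k$ and a size
parameter $\Theta$ by
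\begin{align*}
&v(z)=e^{-\varepsilon^2(z-\bar x)^2/2},&&\tau_k=\varepsilon^2(x_k-\bar x),
&&\Theta=\varepsilon^2&&\text{for }I^{\rm g},\\
&v(z)=e^{\bar tz},&&\tau_k=t_k-\bar t,&&\Theta=\max_k|t_k|&&\text{for }I^{\rm e}.
\end{align*}
In both cases the interpolation space is spanned by the functions
$v(x)e^{\tau_kx}$, and $\sum_k\tau_k=0$. Let
\[
R=\max_k|\tau_k|\le\max(2,L)\,\Theta,\qquad d(z)=L+\dist(z,[a,b]).
\]

Put $B=U\diag(\tau_1,\ldots,\tau_n)U^\dagger$, where $U$ runs over the unitary
group $\U(n)$ with normalized Haar measure. Thus $\tr B=0$ and $\|B\|=R$. We write
$B_{[r]}$ for the upper left $r\times r$ block of $B$. For a Hermitian matrix $A$ let
\[
Z(A)=\int_{\U(n)}e^{\tr(AB)}dU,\qquad
\langle g\rangle_A=\frac1{Z(A)}\int_{\U(n)}g(B)\,e^{\tr(AB)}dU .
\]
The positive number $Z(A)$ depends only on the eigenvalues of $A$. With
$V(y)=\prod_{k<l}(y_l-y_k)$, the HCIZ formula \cite{harish,iz} states that
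\begin{equation}\label{eq:hciz}
\det\big(e^{\tau_ky_l}\big)_{k,l=1}^n
=\frac{V(\tau)V(y)}{0!\,1!\cdots(n-1)!}\,Z(\diag(y_1,\ldots,y_n)).
\end{equation}
It holds for all real $\tau$ and $y$, centered or not. In particular,
$I^{\rm g}$ and $I^{\rm e}$ are well defined.

\begin{theor}\label{thm:1}
There is an absolute constant $C$ with the following property. Let $I$ be
$I^{\rm g}$ or $I^{\rm e}$, and let $x\in[a,b]$. Then there is a polynomial $H_x$
of degree at most $n$, with $H_x(x)=1$, such that for every function $f$
\begin{equation}\label{eq:mult}
If(x)=v(x)\,I^{\rm p}\big(H_xf/v\big)(x),
\end{equation}
and
\begin{equation}\label{eq:H}
|H_x(z)-1|\le\exp\Big(\frac{CR^2d(z)^2}{n}\Big)-1,\qquad z\in\C .
\end{equation}
In particular, if $\gamma$ is a piecewise smooth Jordan curve surrounding $[a,b]$,
and $f$ is analytic inside $\gamma$ and continuous up to $\gamma$, then
\begin{equation}\label{eq:hermite}
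f(x)-If(x)=\frac1{2\pi i}\oint_\gamma
\frac{v(x)\,\omega_n(x)}{v(z)\,\omega_n(z)}\,\frac{H_x(z)f(z)}{z-x}\,dz .
\end{equation}
\end{theor}

\begin{proof}
If $x$ is a node or $n=1$, take $H_x=1$. Otherwise $R>0$. Put $x_0=x$ and
\[
w_k=Z\big(\diag(x_0,\ldots,x_{k-1},x_{k+1},\ldots,x_n)\big),\qquad k=0,\ldots,n .
\]
Let $\ell_k$ and $\ell^{\rm p}_k$ be the cardinal functions of $I$ and $I^{\rm p}$.
Cramer's rule and \eqref{eq:hciz} give
\begin{equation}\label{eq:card}
\ell_k(x)=\frac{v(x)}{v(x_k)}\,\frac{w_k}{w_0}\,\ell^{\rm p}_k(x).
\end{equation}
Define $H_x$ as the polynomial of degree at most $n$ with $H_x(x_k)=w_k/w_0$ for
$k=0,\ldots,n$. Then \eqref{eq:mult} follows from \eqref{eq:card}, and
\eqref{eq:hermite} is Hermite's formula for the polynomial interpolation of $H_xf/v$.

To prove \eqref{eq:H} we use the Newton form
\begin{equation}\label{eq:newton}
H_x(z)-1=\sum_{r=1}^n\frac{w[x_0,\ldots,x_r]}{w_0}\prod_{k=0}^{r-1}(z-x_k),
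\end{equation}
where $w[x_0,\ldots,x_r]$ are the divided differences of the data $(x_k,w_k)$.
The nodes may be arbitrarily close to each other, so we need an expression for
these differences without small denominators.

Fix $r$, and let $p_0<\ldots<p_r$ be the points $x_0,\ldots,x_r$ in increasing
order. For $y$ in the box $\Pi=\prod_{i=1}^r[p_{i-1},p_i]$ put
\[
A_y=\diag(y_1,\ldots,y_r,x_{r+1},\ldots,x_n),\qquad
d\nu(y)=r!\,\frac{V(y)}{V(p)}\,dy .
\]
Integrating the Vandermonde determinant column by column shows that $\nu$ is a
probability measure on $\Pi$. (It is the familiar law of the eigenvalues of a
corner of a random Hermitian matrix with given spectrum, see \cite{bar}.)

\begin{lemma}\label{lm:dd}
For $1\le r\le n$,
\[
w[x_0,\ldots,x_r]=\frac{(-1)^r}{r!}\int_\Pi Z(A_y)\,
\langle\det B_{[r]}\rangle_{A_y}\,d\nu(y).
\]
\end{lemma}

\begin{proof}
The function $F(y)=V(y)Z(A_y)$ is antisymmetric. The integral of
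$\partial_1\cdots\partial_rF$ over $\Pi$ is the alternating sum of the values of
$F$ at the vertices, and $F$ vanishes at vertices with two equal coordinates.
The remaining vertices are the points $p^{(k)}$ obtained from $p$ by deleting
$p_k$, and $p^{(k)}$ enters with the sign $(-1)^k$. Since
$V(p)=(-1)^{r-k}V(p^{(k)})\prod_{j\ne k}(p_k-p_j)$, we get
\[
\int_\Pi\partial_1\cdots\partial_rF\,dy
=(-1)^rV(p)\sum_{k=0}^r\frac{Z(A_{p^{(k)}})}{\prod_{j\ne k}(p_k-p_j)}
=(-1)^rV(p)\,w[x_0,\ldots,x_r].
\]
It remains to show that
\begin{equation}\label{eq:minor}
\partial_1\cdots\partial_rF(y)=F(y)\,\langle\det B_{[r]}\rangle_{A_y}.
\end{equation}
With $Y=\diag(y_1,\ldots,y_r)$ we have
$\tr(A_yB)=\tr(YB_{[r]})+\sum_{k>r}x_kB_{kk}$.
The substitution $U\mapsto(U'\oplus 1)U$ with $U'\in\U(r)$ preserves the Haar
measure, $\det B_{[r]}$, and the entries $B_{kk}$ with $k>r$. Hence in the
integrals on both sides of \eqref{eq:minor} we may replace $e^{\tr(YB_{[r]})}$ by
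\[
J(y)=\int_{\U(r)}e^{\tr(YU'B_{[r]}U'^\dagger)}dU'.
\]
If the eigenvalues $\beta_1,\ldots,\beta_r$ of $B_{[r]}$ are distinct, the HCIZ
formula in size $r$ shows that $V(y)J(y)$ is a constant multiple of
$\det(e^{\beta_iy_j})$. Therefore
$\partial_1\cdots\partial_r(VJ)=\det B_{[r]}\cdot VJ$.
By continuity this holds for every $B_{[r]}$, which proves \eqref{eq:minor}.
\end{proof}

Next we show that the mean of $B$ is small. The argument is an integration by
parts on the unitary group, a standard tool in random matrix theory (see,
e.g., \cite{cgm}).

\begin{lemma}\label{lm:mean}
If the spectrum of $A$ lies in an interval of length $s$, then
$\|\langle B\rangle_A\|\le R^2s/n$.
\end{lemma}

\begin{proof}
By unitary invariance we may take $A=\diag(a_1,\ldots,a_n)$. Then
$\langle B\rangle_A$ commutes with all diagonal unitary matrices, so it is diagonal.

Let $g$ be an entire function of the matrix entries. For anti-Hermitian $K$,
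invariance of the Haar measure gives
\[
\int_{\U(n)}\frac{d}{dt}\,g\big(B+t(KB-BK)\big)\Big|_{t=0}\,dU=0 .
\]
This identity is complex linear in $K$, so it holds for all $K$. Take for $K$ the
matrix unit $E_{ij}$, $i\ne j$, and let $g(B)=B_{ij}e^{\tr(AB)}$. We obtain
\[
\langle B_{ii}-B_{jj}\rangle_A=(a_i-a_j)\,\langle|B_{ij}|^2\rangle_A .
\]
Now sum over $j$, using $\tr B=0$ and $\sum_j|B_{ij}|^2\le R^2$. The result is
$n|\langle B_{ii}\rangle_A|\le R^2s$.
\end{proof}

Since $\langle B\rangle_A$ is the gradient of $\ln Z$ at $A$, this lemma also
controls higher moments.

\begin{lemma}\label{lm:det}
If the spectrum of $A$ lies in $[a,b]$, then for all $s>0$ and $1\le r\le n$
\[
\frac1{r!}\,\langle|\det B_{[r]}|\rangle_A\le
2\Big(\frac{162}{s}\Big)^r\exp\Big(\frac{R^2(Ls+s^2/2)}{n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf u$ be a unit vector. For $t\ge0$ the spectrum of
$A\pm t\mathbf u\mathbf u^\dagger$ lies in an interval of length $L+t$.
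By Lemma \ref{lm:mean},
\[
\ln\big\langle e^{\pm s\mathbf u^\dagger B\mathbf u}\big\rangle_A
=\ln\frac{Z(A\pm s\mathbf u\mathbf u^\dagger)}{Z(A)}
=\pm\int_0^s\mathbf u^\dagger\langle B\rangle_{A\pm t\mathbf u\mathbf u^\dagger}\,
\mathbf u\,dt\le\frac{R^2(Ls+s^2/2)}{n}.
\]
The unit sphere of $\C^r\subset\C^n$ has a $\frac14$-net $\mathcal N$ with at most
$9^{2r}$ points, and
$\|B_{[r]}\|\le2\max_{\mathbf u\in\mathcal N}|\mathbf u^\dagger B\mathbf u|$
(see \cite[Lemmas 5.2 and 5.4]{ver}). Hence
\[
\frac{|\det B_{[r]}|}{r!}\le
2^r\sum_{\mathbf u\in\mathcal N}\frac{|\mathbf u^\dagger B\mathbf u|^r}{r!}
\le\Big(\frac2s\Big)^r\sum_{\mathbf u\in\mathcal N}
\big(e^{s\mathbf u^\dagger B\mathbf u}+e^{-s\mathbf u^\dagger B\mathbf u}\big).
\]
Averaging gives the claim.
\end{proof}

We return to \eqref{eq:newton}. Write $d=d(z)$ and $\eta=Rd/\sqrt n$, and note that
$L\le d$ and $|z-x_k|\le d$. We have $w_0=Z(A_{y^0})$ for a vertex $y^0$ of $\Pi$.
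As in the interlacing argument of \cite[Lemma 3]{yar}, the edge lengths
$p_i-p_{i-1}$ add up to at most $L$. So Lemma \ref{lm:mean} gives
\[
\Big|\ln\frac{Z(A_y)}{w_0}\Big|\le\frac{R^2L}{n}\sum_{i=1}^r|y_i-y_i^0|\le\eta^2,
\qquad y\in\Pi .
\]
By Lemmas \ref{lm:dd} and \ref{lm:mean}, the term $r=1$ of \eqref{eq:newton} has
modulus at most $\eta^2e^{\eta^2}$. For $r\ge2$ we apply Lemmas \ref{lm:dd} and
\ref{lm:det} with $s=\lambda d$, where $\lambda=324+1/\eta$. Since
$1+\lambda+\lambda^2/2\le\lambda^2$, the $r$th term has modulus at most
$2(162/\lambda)^re^{\lambda^2\eta^2}$. Summing the geometric series,
\[
|H_x(z)-1|\le\eta^2e^{\eta^2}+4\,(162\eta)^2e^{(1+324\eta)^2}
\le C_1\eta^2e^{C_1\eta^2}\le e^{2C_1\eta^2}-1
\]
with an absolute constant $C_1$. This is \eqref{eq:H}.
\end{proof}

For functions with poles, Theorem \ref{thm:1} gives the leading term of the error,
including its sign.

\begin{corol}\label{cor:poles}
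Let $f(z)=\sum_{j=1}^m\alpha_j/(z_j-z)+f_0(z)$, where $m\ge1$, the points
$z_j\notin[a,b]$ are distinct, and $f_0$ is entire. If $\Theta$ stays bounded, then
\[
f(x)-I_nf(x)=v(x)\,\omega_n(x)\sum_{j=1}^m
\frac{\alpha_j+O(1/n)}{v(z_j)\,\omega_n(z_j)\,(z_j-x)},
\]
uniformly in $x\in[a,b]$ and in the nodes.
\end{corol}

\begin{proof}
In \eqref{eq:hermite}, move $\gamma$ to a fixed circle that surrounds all the poles
and on which $|z-y|\ge2|z_1-y|$ for all $y\in[a,b]$. The residues give the stated
sum with numerators $\alpha_jH_x(z_j)=\alpha_j+O(1/n)$. The circle contributes
$O(2^{-n}|\omega_n(x)/\omega_n(z_1)|)$, which is absorbed in the term $j=1$.
\end{proof}

\noindent
{\bf Remark.} The order of the exponent in \eqref{eq:H} cannot be lowered.
For $t_k=\theta(k-\frac{n+1}2)$ we have $v=1$, $R=(n-1)\theta/2$ and
\[
\ell_k(x)=\prod_{j\ne k}\frac{\sinh(\theta(x-x_j)/2)}{\sinh(\theta(x_k-x_j)/2)}.
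\]
When all nodes tend to $a$, the value $H_b(x_k)=\ell_k(b)/\ell_k^{\rm p}(b)$ tends
to $\big(\frac{\sinh(\theta L/2)}{\theta L/2}\big)^{n-1}$. The logarithm of this
limit is asymptotic to $R^2L^2/(6n)$ as $\theta\to0$ and $n\to\infty$.

\section{Exact convergence rates for analytic functions}\label{sec:3}

In this section the nodes, the frequencies and the shape parameter may be chosen
anew for each $n$, and we write $\Theta_n$ for $\Theta$. Let $\mathcal D\supset[a,b]$
be the interior of a piecewise smooth Jordan curve $\gamma$. Let $A(\mathcal D)$ be
the space of functions analytic in $\mathcal D$ and continuous on
$\overline{\mathcal D}$, with the maximum norm. Put
\[
E_n(x)=\sup_{\|f\|_{A(\mathcal D)}\le1}|f(x)-I_nf(x)|,\qquad
Q_n(x)=\frac{|\omega_n(x)|}{\min_{z\in\gamma}|\omega_n(z)|}.
\]
We denote by $E_n^{\rm p}(x)$ the same worst-case error for polynomial
interpolation at the same nodes.

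\begin{theor}\label{thm:2}
Let $I_n$ be $I^{\rm g}$ or $I^{\rm e}$, with arbitrary distinct nodes in $[a,b]$.
\begin{enumerate}
\item[(a)] Suppose that $\Theta_n\le\Theta$. There are $c$ and $n_1$, depending
only on $a,b,\mathcal D,\Theta$, such that for all $x\in[a,b]$
\begin{equation}\label{eq:main}
c^{-1}E_n^{\rm p}(x)\le E_n(x)\le c\,E_n^{\rm p}(x)\le c^2Q_n(x).
\end{equation}
The first inequality holds for $n\ge n_1$, and the others for all $n$.
\item[(b)] Suppose that $\Theta_n=o(n)$. Then $E_n(x)=e^{o(n)}Q_n(x)$, uniformly
in $x\in[a,b]$ and in the nodes.
\end{enumerate}
\end{theor}

\begin{proof}
(a) Let $h_x(z)=v(x)H_x(z)/v(z)$, so that $h_x(x)=1$. By \eqref{eq:mult},
\[
f(x)-I_nf(x)=(h_xf)(x)-I^{\rm p}_n(h_xf)(x).
\]
By \eqref{eq:H}, the functions $h_x$ are uniformly bounded on
$\overline{\mathcal D}$, which gives the second inequality. For large $n$ we have
$|H_x-1|\le\frac12$ on $\overline{\mathcal D}$. Then multiplication by $h_x$ has a
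uniformly bounded inverse on $A(\mathcal D)$, which gives the first inequality.
The third follows from Hermite's formula.

(b) On every fixed bounded set we now have $|v|^{\pm1}\le e^{o(n)}$ and, by
\eqref{eq:H}, $|H_x|\le e^{o(n)}$. So the upper bound follows from
\eqref{eq:hermite}.

For the lower bound fix $\delta>0$. By compactness of $\gamma$, there are finitely
many closed discs disjoint from $\overline{\mathcal D}$ such that the
$\delta$-neighborhood of each point of $\gamma$ contains one of them. Let $z^*$
minimize $|\omega_n|$ on $\gamma$, and let $\Delta$ be such a disc for $z^*$.
Take a larger concentric disc containing $[a,b]$, and a third one of twice that
radius. The maximum of $|H_x|$ is at least $H_x(x)=1$ on the second disc and at
most $e^{o(n)}$ on the third. By Hadamard's three circles theorem,
$|H_x(\zeta)|\ge e^{-o(n)}$ for some $\zeta\in\Delta$.

The function $f(z)=v(z)/(\zeta-z)$ has norm at most $e^{o(n)}$ in $A(\mathcal D)$.
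For this $f$ the integrand in \eqref{eq:hermite} is rational in $z$ and is
$O(|z|^{-2})$ at infinity. Taking the residue at $\zeta$ gives
\[
f(x)-I_nf(x)=\frac{v(x)\,\omega_n(x)\,H_x(\zeta)}{\omega_n(\zeta)\,(\zeta-x)}.
\]
Finally, $|\omega_n(\zeta)|\le(1+\delta/\dist(\gamma,[a,b]))^n|\omega_n(z^*)|$,
and $\delta$ is arbitrary.
\end{proof}

If $\dist(\gamma,[a,b])\ge\rho$, then $Q_n\le(L/\rho)^n$, so \eqref{eq:main}
contains \eqref{eq:old}. We now use the dependence of $Q_n$ on the nodes.
The arguments are the classical ones for polynomials \cite{walsh,krylov}.
Let $\mu_n=\frac1n\sum_k\delta_{x_k}$, and let $\mu^*$ be the arcsine law, with
density $\pi^{-1}((x-a)(b-x))^{-1/2}$. For a probability measure $\mu$ on $[a,b]$
put $\Psi_\mu(z)=\int\ln|z-y|\,d\mu(y)$. For $r>1$ let $\mathcal E_r$ be the ellipse
with foci $a,b$ and sum of semiaxes $rL/2$.

\begin{corol}\label{cor:walsh}
Suppose that $\Theta_n=o(n)$.
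\begin{enumerate}
\item[(a)] If $\mu_n\to\mu$ weakly, then
\[
\lim_{n\to\infty}\Big(\sup_{x\in[a,b]}E_n(x)\Big)^{1/n}
=\exp\Big(\max_{[a,b]}\Psi_\mu-\min_\gamma\Psi_\mu\Big).
\]
For $\mu=\mu^*$ and $\gamma=\mathcal E_r$ the limit is $1/r$.
\item[(b)] The interpolants $I_nf$ converge to $f$ uniformly on $[a,b]$ for every
$f$ analytic on $[a,b]$ if and only if $\mu_n\to\mu^*$.
\end{enumerate}
\end{corol}

\begin{proof}
(a) We have $|\omega_n|^{1/n}\to e^{\Psi_\mu}$ locally uniformly off $[a,b]$.
The maximum principle and Bernstein's inequality give
\[
\max_{[a,b]}|\omega_n|\le\max_{\mathcal E_r}|\omega_n|\le r^n\max_{[a,b]}|\omega_n|.
\]
Since $\Psi_\mu$ is subharmonic, $\max_{\mathcal E_r}\Psi_\mu$ tends to
$\max_{[a,b]}\Psi_\mu$ as $r\to1$. Hence
$\max_{[a,b]}|\omega_n|^{1/n}\to\exp\max_{[a,b]}\Psi_\mu$, and
Theorem \ref{thm:2}(b) applies. The potential $\Psi_{\mu^*}$ equals $\ln(L/4)$ on
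$[a,b]$ and $\ln(rL/4)$ on $\mathcal E_r$.

(b) Sufficiency follows from (a). Suppose that a subsequence of $\mu_n$ tends to
$\mu\ne\mu^*$. The function $\Psi_\mu-\Psi_{\mu^*}$ is harmonic off $[a,b]$ and
vanishes at infinity. It is not identically zero, because the two measures have
different moments. By the maximum principle,
\[
\max_{[a,b]}\Psi_\mu>\ln(L/4),\qquad\min_{\mathcal E_r}\Psi_\mu\le\ln(rL/4).
\]
Take $\gamma=\mathcal E_r$ with $r$ close to $1$. By (a), $\sup_xE_n(x)$ is
unbounded along the subsequence. The uniform boundedness principle gives an
$f\in A(\mathcal D)$ with unbounded interpolants.
\end{proof}

For Runge's function every $r<0.2+\sqrt{1.04}$ is admissible in (a), which gives
the rate quoted in the introduction.

When nothing is known about the nodes, the rate in \eqref{eq:old} is correct, but
it needs only a part of the $\rho$-neighborhood of the segment, namely
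\[
K_\rho=\{|z-a|\le\rho\}\cup\{|z-b|\le\rho\}.
\]

\begin{corol}\label{cor:discs}
Suppose that $\Theta_n$ is bounded and $\rho>L$. If $f$ is analytic on $K_\rho$,
then \eqref{eq:old} holds for all nodes. Conversely, let $f(z)=1/(z_1-z)$ with
$z_1\notin[a,b]$. For a suitable sequence of nodes, \eqref{eq:old} fails if $z_1$
is an interior point of $K_\rho$, and $I_nf$ does not converge to $f$ if
$z_1\in K_L$.
\end{corol}

\begin{proof}
Let $z\in\partial K_\rho$ and $a\le y<x\le b$. The convex function
$s\mapsto|1+s(z-b)|$ equals $1$ at $s=0$ and $|z-a|/L\ge\rho/L>1$ at $s=1/L$.
It is therefore at least $\rho/L$ at $s=1/(b-y)\ge1/L$. This means that
\[
\frac{|x-y|}{|z-y|}\le\frac{b-y}{|z-y|}\le\frac L\rho .
\]
The case $x<y$ is symmetric. Thus $Q_n\le(L/\rho)^n$ for $\gamma=\partial K_\rho$,
and Theorem \ref{thm:2}(a) applies.

For the converse assume, by symmetry, that $|z_1-a|\le|z_1-b|$, and take
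$x_k=a+2^{-k}L$. By Corollary \ref{cor:poles}, for large $n$ the modulus of the
error at $b$ lies between two positive multiples of $(L/|z_1-a|)^n$.
\end{proof}

\noindent
{\bf Remark.} In Theorem \ref{thm:2}(b), $o(n)$ cannot be replaced by any multiple
of $n$. Let $\mathcal D=\{|z-a|<\rho\}$ with $\rho>L$, let $n$ be odd, and let
$t_k=\theta(k-\frac{n+1}2)$ with a fixed $\theta\in(0,\pi/\rho)$. Take
$\zeta=a+i\rho'$ with $\rho'$ slightly larger than $\rho$, and
$f(z)=1/(e^{\theta\zeta}-e^{\theta z})$. Polynomial interpolation in the variable
$e^{\theta x}$ gives
\[
f(x)-I^{\rm e}_nf(x)=f(x)\,e^{\theta(x-\zeta)/2}
\prod_{k=1}^n\frac{\sinh(\theta(x-x_k)/2)}{\sinh(\theta(\zeta-x_k)/2)}.
\]
For nodes sufficiently close to $a$, the error at $b$ is of order
$(\sinh(\theta L/2)/\sin(\theta\rho'/2))^n$. This is exponentially larger than
$Q_n(b)$, which is of order $(L/\rho)^n$.

\section{Expected improvement for analytic functions}\label{sec:4}

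Optimization by expected improvement (EI) \cite{jones} searches for
$f^*=\min_{[a,b]}f$ by modeling the real function $f$ as a centered Gaussian
process $\xi_x$. As in \cite{yar}, the covariance is $e^{-(x-x')^2/2}$. Given the
values $f(x_1),\ldots,f(x_n)$, the variable $\xi_x$ has conditional mean
$m_n(x)=I^{\rm g}_nf(x)$, with $\varepsilon=1$, and conditional variance
$\sigma_n^2(x)\le1$. Put $f_n^*=\min_{k\le n}f(x_k)$ and
\[
\mathfrak I_n(x)=\mathsf E\big(f_n^*-m_n(x)+\sigma_n(x)\xi\big)_+,
\]
where $\xi$ is a standard normal variable. The algorithm starts from an
\emph{initial design} of distinct points $x_1,\ldots,x_{n_0}$. For $n\ge n_0$ it
takes for $x_{n+1}$ any maximizer of $\mathfrak I_n$ on $[a,b]$.

The variance $\sigma_n^2(x)$ is the ratio of the covariance determinants for the
points $x,x_1,\ldots,x_n$ and $x_1,\ldots,x_n$. Apply \eqref{eq:hciz} to both. The
integrands in the two HCIZ integrals are $e^{O(n)}$, so, uniformly in $x$ and in
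the nodes,
\begin{equation}\label{eq:sigma}
\sigma_n(x)=e^{O(n)}\,\frac{|\omega_n(x)|}{\sqrt{n!}} .
\end{equation}
This two-sided estimate is also contained in \cite[Theorem 2]{yarei}.

The argument of \cite[Theorem 3]{yar} now works on a smaller domain.

\begin{corol}\label{cor:ei}
If $f$ is analytic on $K_\rho$ with $\rho>L$, then $f_n^*-f^*=O((L/\rho)^n)$ for
every initial design.
\end{corol}

\begin{proof}
Let $e_n=\max|f-m_n|+\max\sigma_n$. Then
$|\mathfrak I_n(x)-(f_n^*-f(x))_+|\le e_n$ for all $x$. Comparing $x_{n+1}$ with a
minimizer of $f$ gives $f_n^*-f_{n+1}^*\ge f_n^*-f^*-2e_n$, that is,
$f_{n+1}^*-f^*\le2e_n$. Now use Corollary \ref{cor:discs} and \eqref{eq:sigma}.
\end{proof}

Divergence of the interpolants need not by itself make EI fail. A diverging
interpolant usually oscillates, and its large negative values attract new nodes.
In the following example the interpolants tend to $+\infty$ near the global
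minimizer and stay positive outside small neighborhoods of six local minimizers.

\begin{theor}\label{thm:3}
For every segment $[a,b]$ there are a real rational function $f$, whose poles are
at distance greater than $(b-a)/5$ from $[a,b]$, and a finite initial design, such
that every EI trajectory starting from this design satisfies $f_n^*=0>f^*$ for
all $n$.
\end{theor}

\begin{proof}
After an affine change of variable the segment is $[-1,1]$ and the covariance is
$e^{-\varepsilon^2(x-x')^2/2}$ with a fixed $\varepsilon>0$. For small $h\ge0$
define the $6$-periodic sequence
\[
u_1=-1+h,\quad u_2=-1+2h,\quad u_3=-1+3h,\qquad u_{k+3}=-u_k,
\]
and put $\Omega_n(z)=\prod_{k=1}^n(z-u_k)$ and $W=\Omega_6$. The function $f$ will
have equal local minima at $u_1,\ldots,u_6$, and the algorithm will visit their
neighborhoods in this cyclic order. We first choose poles for which this order
produces an error of constant sign near $0$.

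\begin{lemma}\label{lm:sign}
For all sufficiently small $h>0$ there are four distinct points $z_j$, at distance
greater than $2/5$ from $[-1,1]$, and numbers $\alpha_j$, such that the set of pairs
$(z_j,\alpha_j)$ is invariant under conjugation, $W(z_j)=W(h)$, and
\[
\Phi_r(x):=\sum_{j=1}^4\frac{\alpha_j\,\Omega_r(x)}{\Omega_r(z_j)(z_j-x)}\le-\frac12
\qquad\text{for real }|x|\le2h,\quad r=0,\ldots,5 .
\]
\end{lemma}

\begin{proof}
For $h=0$ we have $W(z)-W(0)=z^2(z^4-3z^2+3)$. The nonzero roots
$\zeta_j=\pm3^{1/4}e^{\pm i\pi/12}$ are simple, and their distance from $[-1,1]$ is
$0.435\ldots$. Define $\alpha_j$ by the Vandermonde system
\[
\sum_{j=1}^4\frac{\alpha_j}{\zeta_j}\,\zeta_j^k=-4,\ -3,\ -3,\ 0
\qquad\text{for }k=0,1,2,3 .
\]
By uniqueness, conjugate roots receive conjugate coefficients. If $h=0$ and
$\zeta^4=3\zeta^2-3$, the ratios $\Omega_r(0)/\Omega_r(\zeta)$ for $r=0,\ldots,5$ are
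\[
1,\quad-2+2\zeta+\zeta^2-\zeta^3,\quad4-2\zeta-3\zeta^2+2\zeta^3,\quad
(1-\zeta)^3,\quad(1-\zeta)^2,\quad1-\zeta .
\]
(To check this, multiply each entry after the first by $1+\zeta$ if $r\le3$, and
by $1-\zeta$ if $r>3$. The product is the preceding entry.) Hence, with
$z_j=\zeta_j$,
\[
\big(\Phi_0(0),\ldots,\Phi_5(0)\big)=(-4,-1,-1,-4,-1,-1).
\]
For small $h>0$ keep these $\alpha_j$, and let $z_j$ be the root of $W(z)=W(h)$
near $\zeta_j$. The claim follows by continuity.
\end{proof}

The even polynomial $W$ is negative and increasing on $[0,1-3h)$, and it is
$O(h^3)$ on $[1-3h,1]$. So we can fix $h>0$ for which Lemma \ref{lm:sign} holds,
$0<|W(h)|<1$, and
\begin{equation}\label{eq:W}
\frac{W(x)}{W(h)}>1\ \ (|x|\le h/2),\qquad
\frac{W(x)}{W(h)}>0\ \ (|x|\le2h),\qquad
\Big|\frac{W(x)}{W(h)}\Big|<1\ \ (2h\le|x|\le1).
\end{equation}

Let $\varphi(z)=\sum_j\alpha_je^{-\varepsilon^2z_j^2/2}/(z_j-z)$. Let $p$ be a real
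polynomial with the same values and first derivatives as $\varphi$ at
$u_1,\ldots,u_6$. Define
\[
f(z)=\varphi(z)-p(z)+M\,W(z)^2\,(z^2-h^2/9).
\]
The quotient $(\varphi-p)/W^2$ is continuous on $[-1,1]$. We can therefore fix $M$
so large that $f/W^2$ is positive for $h/2\le|x|\le1$ and negative at $0$. Then
$f^*<0$, while each $u_j$ is a nondegenerate local minimizer with $f(u_j)=0$.

Fix $\kappa\in(0,h/2)$ with $2^7\kappa<|W(h)|$. Let $N_j=[u_j-\kappa,u_j+\kappa]$,
and let $N$ be the union of these six disjoint intervals. On $N_j$ we have
$f(x)\ge c(x-u_j)^2$. Here and below, positive constants $c$, implied constants, and
the meaning of ``large $n$'' depend only on the objects fixed so far, and not on
the nodes.

\begin{lemma}\label{lm:post}
There is $\delta\in(0,\kappa)$ such that for large $n$ and any distinct nodes with
$\sum_{k\le n}|x_k-u_k|\le\delta$,
\begin{align}
|f(x)-m_n(x)|&=O\big(|\omega_n(x)|\,|W(h)|^{-n/6}\big)&&\text{on }[-1,1],
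\label{eq:err}\\
m_n(x)&\ge c&&\text{on }[-1,1]\setminus N,\label{eq:pos}\\
|m_n''(x)|&\le e^{O(n\ln n)}&&\text{on }[-1,1].\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
We have $\omega_n(z)=\Omega_n(z)(1+O(\delta))$ for $z=z_j$ and for
$z\in[-1,1]\setminus N$. Since $u_1+\ldots+u_6=0$, also $\bar x=O(1/n)$, so
$v(z)=e^{-\varepsilon^2z^2/2}(1+O(1/n))$ on bounded sets. Write $n=6q+r$ with
$0\le r\le5$. Then $\Omega_n(z_j)=W(h)^q\,\Omega_r(z_j)$. Corollary \ref{cor:poles}
gives \eqref{eq:err} and, for $x\notin N$,
\[
f(x)-m_n(x)=e^{-\varepsilon^2x^2/2}\Big(\frac{W(x)}{W(h)}\Big)^q
\big[\Phi_r(x)+O(\delta+1/n)\big].
\]
Choose $\delta$ so that for large $n$ the bracket is at most $-1/4$ when $|x|\le2h$.
By \eqref{eq:W}, $m_n\to+\infty$ uniformly for $|x|\le h/2$, we have $m_n\ge f$ for
$h/2\le|x|\le2h$, and $m_n\to f$ uniformly on the rest of $[-1,1]\setminus N$.
On the last two sets $f$ is bounded below by a positive constant. This proves
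\eqref{eq:pos}.

Let $G_k$ be the covariance conditioned on the first $k$ observations, and put
$m_0=0$, $\sigma_0=1$. Conditioning on one more value gives
\[
m_{k+1}(x)-m_k(x)=\frac{f(x_{k+1})-m_k(x_{k+1})}{\sigma_k^2(x_{k+1})}\,G_k(x,x_{k+1}).
\]
The second derivative of the process has variance $3\varepsilon^4$, and conditioning
does not increase it. By the Cauchy-Schwarz inequality,
$|\partial_x^2G_k(x,x_{k+1})|\le\sqrt3\,\varepsilon^2\sigma_k(x_{k+1})$.
Theorem \ref{thm:2}(a) gives $|f-m_k|\le e^{O(k+1)}|\omega_k|$. With
\eqref{eq:sigma} we obtain $|m_{k+1}''-m_k''|\le e^{O(k+1)}\sqrt{k!}$, and summing
over $k<n$ proves \eqref{eq:second}.
\end{proof}

It remains to show that EI keeps the cyclic order. Near a minimizer that is itself
a node, each visit roughly squares the distance to it. For a single minimizer this
mechanism is the one studied in \cite[Sections 3 and 6]{yarei}. We use it at six
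points with staggered distances.

From now on $x_k=u_k$ for $k\le6$. For $k>6$ put $\lambda_k=-\ln|x_k-u_k|$, and let
\[
S_j=\sum_{k\in\mathcal K_j}\lambda_k,\qquad
\mathcal K_j=\{k:\ 6<k<j,\ k\equiv j\ (\mathrm{mod}\ 6)\}.
\]
The first $n$ nodes determine $S_{n+1},\ldots,S_{n+6}$.

\begin{lemma}\label{lm:step}
Let $n$ be large and $\sum_{k\le n}|x_k-u_k|\le\delta$. Suppose that for
$j=n+1,\ldots,n+6$
\begin{equation}\label{eq:hyp}
|2^{-j/6}S_j-1|\le\tfrac1{100},\qquad
\max_{k\in\mathcal K_j}\lambda_k\le\tfrac23S_j .
\end{equation}
Then every maximizer $x_{n+1}$ of $\mathfrak I_n$ is a new point and satisfies
$|\lambda_{n+1}-S_{n+1}|\le n^2$.
\end{lemma}

\begin{proof}
All nodes lie in $N$, so $f_n^*=0$, and $\mathfrak I_n$ vanishes at the nodes.
Let $n<j\le n+6$, $x\in N_j$ and $y=|x-u_j|$. Put
$y_j=\min_{k\in\mathcal K_j}e^{-\lambda_k}\ge e^{-2S_j/3}$. Nodes outside $N_j$ are
at distance between $h-2\kappa$ and $2$ from $x$. Therefore
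\begin{equation}\label{eq:lin}
|\omega_n(x)|=y\,e^{-S_j+O(n)}\qquad\text{if }y\le y_j/2 .
\end{equation}
We call the set $\{y\le e^{-S_j+n^2}\}$ the \emph{core} of $N_j$. Since $S_j$ is
exponentially large, \eqref{eq:lin} applies on the core.

\emph{Outside the cores.} Let $x\in N_j$ lie outside the core. If $y\le y_j/2$, then
$|\omega_n(x)|\le y^2e^{-n^2+O(n)}$ by \eqref{eq:lin}. If $y>y_j/2$, the node at
distance $y_j$ from $u_j$ is within $3y$ of $x$. The other nodes with indices in
$\mathcal K_j$, of which there are at least $n/6-3$, are within $2\kappa$ of $x$. So
\[
|\omega_n(x)|\le3y^2\,2^n(2\kappa)^{n/6-3}.
\]
By the choice of $\kappa$, in both cases $|\omega_n(x)|\,|W(h)|^{-n/6}=o(1)\,y^2$.
Then \eqref{eq:err} gives $m_n(x)\ge cy^2\ge c|\omega_n(x)|$. Together with
\eqref{eq:pos} and \eqref{eq:sigma}, this shows that
$m_n\ge e^{-O(n)}\sqrt{n!}\,\sigma_n$ at every point of $[-1,1]$ outside the six
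cores. For $m\ge0$ and $0<\sigma\le1$ we have
$\mathsf E(\sigma\xi-m)_+\le e^{-m^2/(2\sigma^2)}$. Hence outside the cores
\begin{equation}\label{eq:out}
\mathfrak I_n(x)\le\exp\big(-n!\,e^{-O(n)}\big).
\end{equation}

\emph{On the cores.} Here $f\ge0$. By \eqref{eq:err}, \eqref{eq:sigma} and
\eqref{eq:lin}, on the core of $N_j$
\begin{equation}\label{eq:core}
\mathfrak I_n(x)\le|f(x)-m_n(x)|+\sigma_n(x)\le y\,e^{-S_j+O(n)}
\le e^{-2S_j+n^2+O(n)}.
\end{equation}

\emph{A lower bound for the maximum.} Let $S=S_{n+1}$ and $y=e^{-S-n^{3/2}}$.
Choose $x=u_{n+1}\pm y$ so that $m_n'(u_{n+1})(x-u_{n+1})\le0$. Since
$m_n(u_{n+1})=0$, \eqref{eq:second} gives $m_n(x)\le y^2e^{O(n\ln n)}$. On the other
hand, $\sigma_n(x)\ge y\,e^{-S-O(n\ln n)}$ by \eqref{eq:sigma} and \eqref{eq:lin}.
Thus $m_n(x)\le\sigma_n(x)$, and
\begin{equation}\label{eq:low}
\max\mathfrak I_n\ge\sigma_n(x)\,\mathsf E(\xi-1)_+\ge e^{-2S-2n^{3/2}}.
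\end{equation}

Since $S=O(2^{n/6})$, this exceeds the bound \eqref{eq:out}. It also exceeds the
bound \eqref{eq:core} for $j>n+1$, because then $S_j\ge1.05\,S$ by \eqref{eq:hyp}.
So $x_{n+1}$ lies in the core of $N_{n+1}$, that is, $\lambda_{n+1}\ge S-n^2$.
It is a new point because $\mathfrak I_n(x_{n+1})>0$. Finally, \eqref{eq:core} and
\eqref{eq:low} give $e^{-\lambda_{n+1}-S+O(n)}\ge e^{-2S-2n^{3/2}}$, so
$\lambda_{n+1}\le S+n^2$.
\end{proof}

We now choose the initial design. Let $n_0$ be a large multiple of $6$, and put
$x_k=u_k+e^{-\lambda_k}$ for $6<k\le n_0$. For each $j=n_0+1,\ldots,n_0+6$ take the
numbers $\lambda_k$, $k\in\mathcal K_j$, positive, distinct, within a factor $2$ of
each other, and with sum $S_j=2^{j/6}$. For large $n_0$ they satisfy
$n_0\le\lambda_k\le\frac23S_j$, and Lemma \ref{lm:step} applies at $n=n_0$.

Suppose that the lemma has applied at steps $n_0,\ldots,n$. For $n_0<j\le n+1$ we
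then have $S_{j+6}=S_j+\lambda_j$ and $|\lambda_j-S_j|\le j^2$. It follows that
\[
|2^{-j/6}S_j-1|\le\sum_{k>n_0}k^22^{-k/6}\le\tfrac1{100},\qquad n_0<j\le n+7,
\]
and hence $j\le\lambda_j\le\frac23S_{j+6}$ for $n_0<j\le n+1$. In particular,
\[
\sum_{k\le n+1}|x_k-u_k|\le n_0e^{-n_0}+\sum_{k>n_0}e^{-k}\le\delta .
\]
These inequalities require only that $n_0$ be large, independently of $n$. The sums
$S_j$ increase along each residue class, so both conditions \eqref{eq:hyp} hold at
step $n+1$, and the lemma applies again. By induction all nodes lie in $N$, where
$f\ge0$. Thus $f_n^*=f(x_1)=0>f^*$ for all $n$.
\end{proof}

We close with two limitations of this example. First, its initial design is
specially prepared. We do not know whether EI can fail for an analytic function
when started from a single point. The construction also uses six local minima of
exactly equal height, so it says nothing about generic analytic functions.

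Second, the example does not determine the critical size of the domain. Let
$\rho_*$ be the infimum of those $\rho$ for which EI converges, from every initial
design, for all functions analytic in the $\rho$-neighborhood of $[a,b]$.
Theorem \ref{thm:3} and Corollary \ref{cor:ei} give
$(b-a)/5<\rho_*\le b-a$, and the exact value remains open.

\end{document}
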